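\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=.9in]{geometry}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\para}[1]{\vspace*{.1cm}\noindent\textbf{#1.}}
\newcommand{\up}{\operatorname{up}}

\begin{document}

\title{Ricochet Robots with Four Robots is PSPACE-complete\\ on Binary-Encoded Boards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ricochet Robots is played with four robots, but the known proofs that it is PSPACE-complete use unboundedly many. We show that relocation and reconfiguration are PSPACE-complete with exactly four robots when the board is given as a list of $1\times1$ blocks with coordinates in binary. The same holds for Lunar Lockout with fixed blocks. Under this encoding both problems are solvable in polynomial time with two robots, so three robots is the only case left open.
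\end{abstract}

\section{Introduction}

This paper asks how many robots it takes to make the puzzle Ricochet Robots hard. The puzzle is played on a grid with fixed obstacles. A move slides one robot horizontally or vertically until it meets an obstacle, the edge of the board, or another robot. The \emph{relocation} problem asks whether a given robot can be brought to a given cell. The board game has four robots.

Hock showed that the related puzzle Lunar Lockout is NP-hard~\cite{Hock}, and Engels and Kamphans proved NP-hardness for Ricochet Robots~\cite{EK}. Hartline and Libeskind-Hadas proved PSPACE-completeness for Lunar Lockout with fixed blocks~\cite{HL}. Balanza-Martinez, Cantu, Schweller and Wylie gave a simpler reduction to Ricochet Robots from Finite Function Generation, with one robot for each element of the domain~\cite{BCSW}. The closest result on the number of robots is due to Hesterberg and Kopinsky, who proved W[SAT]-hardness in that parameter~\cite{HK}. On an infinite board the game is Turing-complete~\cite{MDG}.

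All of these reductions for finite boards let the number of robots grow. They have to, because their boards have polynomial area, and on such a board a fixed number of robots has polynomially many configurations. In geometric motion planning, however, a workspace is normally given by the coordinates of its obstacles, and a fixed number of freely moving discs can still be handled in polynomial time~\cite{SS}. We show that sliding robots behave differently. When the board is a list of unit blocks with binary coordinates, relocation with \emph{four} robots is PSPACE-complete (Theorem~\ref{thm:main}), while relocation with two robots is in P (Theorem~\ref{thm:two}). To our knowledge, no hardness result was known for any fixed number of robots. Table~\ref{tab:overview} gives a summary.

We reduce from bounded one-counter automata, whose reachability problem Fearnley and Jurdzi\'nski proved PSPACE-complete~\cite{FJ}. Counters have been represented in motion planning by numbers of robots~\cite{Ani}; ours is the position of a robot. Two ingredients are standard: one robot can serve as a temporary wall for another, as in the locks of~\cite{BCSW}, and two robots circling a loop can creep along it one cell per lap, as players know. The difficulty is that creeping is too powerful. Three robots in an empty rectangle can place one of their number on any cell, so we cannot prevent a player from forging a counter value. Our counter is instead held by two distant robots, and we show, by reading a solution backwards, that a player who has dismantled it can never put all four robots back in order.

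Ricochet Robots belongs to the family of tilt models. When one signal moves all robots, relocation is PSPACE-complete both for full slides~\cite{FullTilt}, even on boards without holes~\cite{FFRS}, and for unit steps~\cite{Caballero}. These results also use many robots. For global full slides this is unavoidable under either encoding: with $k$ robots, every coordinate stays within $k$ of a coordinate of the input. The hardness proved here thus depends on moving the robots individually.

\begin{table}[t]
\centering
\def\arraystretch{1.25}
\begin{tabular}{|c|c|c|c|}\hline
\textbf{Board encoding} & \textbf{Robots} & \textbf{Complexity} & \textbf{Reference}\\ \hline
Cell by cell & Unbounded & PSPACE-complete & \cite{HL,BCSW}\\ \hline
Cell by cell & Parameter & W[SAT]-hard & \cite{HK}\\ \hline
Cell by cell & Any fixed number & P & Exhaustive search\\ \hline
Binary & $2$ & P & Thm.~\ref{thm:two}\\ \hline
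Binary & $3$ & Open & \\ \hline
Binary & Any fixed $k\ge4$ & PSPACE-complete & Thm.~\ref{thm:main}, Cor.~\ref{cor:main}\\ \hline
\end{tabular}
\caption{The complexity of Ricochet Robots by number of robots.}\label{tab:overview}
\end{table}

\section{Model Preliminaries}

\para{Board}
A \emph{board} is a rectangle of cells in $\mathbb Z^2$, some of which are \emph{blocks}. The other cells are \emph{open}. Throughout, boards are \emph{binary-encoded}: the input lists the corners of the rectangle and the $n$ blocks, with coordinates in binary. Two cells are \emph{adjacent} if they share a side.

\para{Moves}
A \emph{configuration} places labeled robots on distinct open cells. A \emph{move} slides one robot a positive distance in a cardinal direction, until the next cell is a block, holds a robot, or is off the board. A \emph{play} is a sequence of moves from the initial configuration. \emph{Relocation} asks for a play that ends with a given robot on a given cell, and \emph{reconfiguration} for one that ends in a given configuration. In \emph{Lunar Lockout with fixed blocks}, moves that would be stopped by the edge of the board are forbidden.

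\para{Lanes}
A \emph{lane} is a maximal horizontal or vertical run of at least two open cells. A lane $A$ \emph{feeds} a perpendicular lane $B$ if an end cell of $A$ lies on $B$. We write $\up(B)$ for the smallest family of lanes that contains $B$ and all feeders of its members. A family of lanes is \emph{closed} if it contains all feeders of its members and any two adjacent cells that it covers lie on a common lane of the family.

\para{Undoing a Move}
We will read plays backwards, and call the reverse of a move an \emph{undo}. An undo may end anywhere on its lane, but its starting point is restricted.

\begin{lemma}\label{lem:undo}
An undo along a lane $A$ starts at an end of $A$ or next to another robot on $A$. Hence a robot that is at no end of a lane and is adjacent to no robot cannot be undone. Robots on a closed family are undone only along its lanes, except by an undo that starts next to a robot off the family.
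\end{lemma}

\begin{proof}
The first sentence is the stopping rule, and the second follows. For the third, let a robot on a lane $B$ of the family be undone along $A\ne B$. Either $A$ feeds $B$, or $A$ is the lane through two adjacent robots. If both robots are on the family, then $A$ belongs to it.
\end{proof}

\para{Bounded One-Counter Automata}
Such an automaton has finitely many states, a bound $b$, and transitions $(u,z,v)$, where $u,v$ are states and $z\in[-b,b]$ is an integer \emph{update}. Numbers are in binary. The transition leads from $(u,c)$ to $(v,c+z)$ provided that $c$ and $c+z$ lie in $[0,b]$. It is PSPACE-complete to decide whether $(v_0,0)$ can reach a given pair~\cite[Corollary~10 of the arXiv version]{FJ}.

The definition in~\cite{FJ} also allows tests $c\ge g$ and $c\le g$. These are simulated by subtracting and re-adding $g$, or by adding and re-subtracting $b-g$. By testing the final value in this way, we may ask only whether a state $f$ without outgoing transitions is reached. Zero updates reduce all out-degrees to at most two. Finally, split each transition into two, with updates $40z+20$ and $-20$, and replace $b$ by $40b+20$. We may therefore assume that
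\[
20\le|z|\le b \text{ for every update } z,\qquad c\le b-20 \text{ for every reachable pair } (f,c).
\]
A pair $(v,c)$ with $c\in[0,b]$ is \emph{good} if the state $f$ can be reached from it. We attach to $f$ a formal outgoing transition $t^*$, with update $20$ and no target state. The other transitions are \emph{ordinary}.

\section{Complexity of Ricochet Robots with Four Robots}

We build a board on which relocation is possible exactly when $(v_0,0)$ is good. We first describe the framework, then the gadgets, and then prove the two directions.

\subsection{A Framework for Counting with Few Robots}

Fix a large constant $h$ and a sufficiently large integer $X$. The \emph{main line} $\Gamma$ is the path made of the following five lanes (Figure~\ref{fig:main}):
\[
\begin{array}{ll}
L=[-X,b+20]\times\{0\},\quad & W=\{-X\}\times[0,2h],\qquad T=[-X,X]\times\{2h\},\\[2pt]
E=\{X\}\times[h,2h], & U=[-20,X]\times\{h\}.
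\end{array}
\]
Most of the time one robot, a \emph{keeper}, rests on each of the rows $L$, $U$ and $T$. The fourth robot, the \emph{runner}, travels along $\Gamma$. When it hits a keeper, the two can exchange roles, which shifts the keeper's position by one cell. The runner can cross directly between $L$ and $U$ only by bouncing vertically off a keeper, and only in columns $0,\dots,b$. The keepers of $L$ and $U$ therefore hold a bounded counter, which records the net number of laps. The keeper of $T$ also moves one cell per lap. To execute a transition with update $z$, it is put on $T$ at one column and taken off at another, $|z|$ cells away.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=.66,font=\small]
\fill[black!8] (0,-.8) rectangle (3,6.3);
\fill[black!8] (7,-.8) rectangle (13,6.3);
\draw[very thick] (4.6,0)--(-4,0)--(-4,4.6)--(16,4.6)--(16,2.3)--(-1.6,2.3);
\draw (-.8,.25)--(3.8,.25)--(3.8,0);
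\draw (3.8,2.05)--(-.8,2.05)--(-.8,2.3);
\draw[dotted,thick] (1.5,0)--(1.5,2.3);
\draw (9.6,4.2) rectangle (10.4,5.5);
\draw[dashed] (11.8,-.8)--(11.8,6.3);
\draw (11.8,4.85)--(15,4.85) (11.8,4.35)--(15,4.35);
\fill (1.5,0) circle (.15) (1.5,2.3) circle (.15) (11.1,4.6) circle (.15);
\draw[fill=white,thick] (-4,0) circle (.17);
\node[below] at (-2.5,0) {$L$};
\node[left] at (-4,2.3) {$W$};
\node[above] at (5,4.6) {$T$};
\node[right] at (16,3.4) {$E$};
\node[above] at (5,2.3) {$U$};
\node[above] at (3.5,.2) {$L'$};
\node[below] at (-.5,2.1) {$U'$};
\node[above] at (10,5.5) {exit box};
\node[above] at (14.4,4.85) {key tracks};
\node[right] at (11.8,.8) {$D_t$};
\node[below] at (1.5,-.8) {counter window};
\node[below] at (10,-.8) {window of $t$};
\end{tikzpicture}
\caption{The main line, with three keepers (black), the runner (white), and the gadgets of one transition $t$. Wires and the goal gadget are omitted.}\label{fig:main}
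\end{figure}

\para{Windows}
Each transition $t$, including $t^*$, has an \emph{exit column} $e_t$ and an \emph{entry column} $s_t=e_t+z$, where $z$ is its update. The $e_t$ are distinct positive multiples of $10(b+h)$, all well below $X$. The \emph{window} of $t$ is the vertical strip $|x-e_t|\le b+5$. The \emph{counter window} is the strip $-5\le x\le b+5$.

\para{Tracks and Wires}
We start with an empty board, much larger than the construction. To lay a \emph{track} is to put a block just beyond each end of a segment, so that it becomes a lane. The five lanes of $\Gamma$ are tracks. A \emph{wire} from $A$ to $B$ is a sequence of new tracks $A_1,\dots,A_k$, each perpendicular to the previous one. An end of $A$ is the second cell of $A_1$, the last cell of $A_i$ is the second cell of $A_{i+1}$, and $A_k$ ends at an interior cell of $B$. A single robot can follow a wire from $A$ to $B$.

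Wires may cross other tracks at right angles. They stay away from the boxes of Figure~\ref{fig:boxes} and from the escape and supply tracks defined below. Inside a window they have no vertical tracks and, with one stated exception, no blocks. Every row or column that we do not prescribe is chosen at distance at least $10$ from those already in use. Thus wires create no feeds other than the intended ones, and no adjacent parallel tracks. Each wire needs $O(1)$ tracks.

\subsection{The Gadgets}

\subsubsection{Counter Gadget}

Lay two \emph{sidings}, $L'=[-10,b+10]\times\{1\}$ and $U'=[-10,b+10]\times\{h-1\}$. Join them to their rows by the two-cell tracks $\{b+10\}\times[0,1]$ and $\{-10\}\times[h-1,h]$, called \emph{connectors}. Put blocks on the four cells $\{-11,b+11\}\times\{-1,h+1\}$. These face the blocks at the ends of the sidings, so that no other lane feeds $L$ or $U$ there. Finally, put blocks at $(-3,31)$ and $(b+1,31)$.

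\subsubsection{State Gadget}

Each state has a \emph{front hub} and a \emph{rear hub}. These are horizontal tracks far above $T$ and outside all windows. Any number of wires may end on a hub, and one wire may start from each of its ends, which suffices for out-degree two.

In the initial configuration, two robots are at $(0,0)$ and $(0,h)$. The other two are on the front and rear hubs of $v_0$, on cells that lie on no other track.

\subsubsection{Entry Gadget}

Let $t$ leave the state $u$. Lay two \emph{key tracks} in rows $2h-1$ and $2h+1$. Both start in column $s_t$ and run $b+50$ cells in the direction away from $e_t$. The whole column $s_t$ is a lane $D_t$, fed by both key tracks. Add three wires.
\begin{itemize}[nosep]
\item One goes from the front hub of $u$ to $D_t$. It arrives above $T$, from the side of the key tracks. Its last block is the exception mentioned above.
\item One goes from the rear hub of $u$ to the lower key track. It arrives from above, outside the window.
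\item One goes from the far end of the lower key track to $W$. It starts upwards, so the upper key track feeds it too.
\end{itemize}

\subsubsection{Exit Gadget}

Let an ordinary transition $t$ enter the state $v$. Place the \emph{exit box} of Figure~\ref{fig:boxes}(a) on $T$, with its long vertical lane in column $e_t$. Extend its front and rear tracks beyond the window and the key tracks, and wire them to the front and rear hubs of $v$, respectively.

The \emph{zone} $Z_v$ of a state $v$ is the family of the following lanes: its two hubs; all wires into and out of them; the lanes other than $T$ of the exit boxes of transitions entering $v$; and the key tracks and $D_t$ for each transition $t$ leaving $v$.

\begin{figure}[t]
\centering
\begin{minipage}[b]{.38\textwidth}\small
\begin{verbatim}
2h+6  ######
2h+5  ###...  front track
2h+4  ....##  rear track
2h+3  ###.##
2h+2  ###.##
2h+1  ##..##
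2h    ......  T
2h-1  ##..##
2h-2  ######
\end{verbatim}
(a) Exit box, columns $e_t-3$ to $e_t+2$
\end{minipage}\hfill
\begin{minipage}[b]{.54\textwidth}\small
\begin{verbatim}
 5  #####################
 4  ....................#  out-track
 3  #########.###########
 2  #########.###########
 1  #########.###########
 0  ....................#  in-track
-1  ##########.##########
-2  ##########...........  supply track
-3  ##########.##########
-4  ....................#  release track
-5  #####################
\end{verbatim}
(b) Lock, local columns $-10$ to $10$
\end{minipage}
\caption{The two boxes. Blocks are drawn as \texttt{\#} and open cells as dots.}\label{fig:boxes}
\end{figure}

\subsubsection{Goal Gadget}

This gadget checks that all three keepers are present at the same time. Lay three \emph{escape tracks}
\[
S_L=\{-2\}\times[-30,30],\quad S_U=\{-1\}\times[h-30,h+30],\quad S_T=\{e_{t^*}\}\times[2h-30,2h+30].
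\]
From the lower end of $S_L$, and from the upper ends of $S_U$ and $S_T$, a \emph{supply track} runs left into its own copy of the \emph{lock} of Figure~\ref{fig:boxes}(b), placed $h$ cells outside the window. The two vertical lanes of a lock are its \emph{posts}. The top cell of the lower post, with local coordinates $(0,0)$, is its \emph{key cell}.

For $R\in\{L,U,T\}$, let $Y_R$ be the set of cells of $S_R$, its supply track and the two posts of its lock, together with the cells of the in-, out- and release tracks in local columns $-5,\dots,5$.

Away from everything else, lay a horizontal track $G$, with blocks directly above and below its first ten cells. The \emph{target} is the fourth cell of $G$. Order the locks arbitrarily, and add seven wires:
\begin{itemize}[nosep]
\item from the left end of $U$ to the first in-track;
\item from the first and second out-tracks to the next in-track, and from the third out-track to $G$;
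\item from each release track to $G$.
\end{itemize}
We draw these seven wires so that they cross neither each other, nor $G$, nor the tracks of the locks. This is possible because four of them form a path through the locks, the three release wires leave this path on the same side, and the supply and escape tracks are pendant. Let $\Omega$ be the family of all lanes of this gadget, including the seven wires.

The board has a number of blocks linear in the size of the automaton and can be computed in polynomial time. The next lemma collects the facts about its geometry that we use.

\begin{lemma}\label{lem:geometry}
Let $N=\up(T)$.
\begin{enumerate}[label=(\roman*),nosep]
\item $N$ consists of $\Gamma$, the sidings and connectors, and the rear tracks, rear hubs and key tracks with the wires leaving them. A lane of $N$ off $\Gamma$ leads to $\Gamma$ through a connector or at $W$. No vertical lane of $N$ lies in a window. Inside a window, no cell of $\Gamma$ or of a siding is an end of a lane.
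\item $Z_v$ is closed, except that the adjacent cells $(e_t-1,2h)$ and $(e_t,2h)$ of each of its exit boxes lie on $T$.
\item $\Omega$ is closed, except that $U$ feeds its first wire. An undo that starts in $Y_R$ at an end of its lane stays in $Y_R$. The family $N$ touches $Y_R$ only where $S_R$ crosses $R$ and the siding of $R$, if there is one.
\item Let $V$ be the vertical lane through $(x,0)$ with $-3\le x\le b$, or through $(x,h)$ with $-1\le x\le b+1$. It meets both $L$ and $U$ if and only if $0\le x\le b$. The family $\up(V)$ is closed and its lanes form a tree. If $V=S_R$, it lies in $Y_R$. Otherwise its lanes other than $V$ lie in the rows $-31$, $-30$, $31$, $h-31$, $h+30$, and for $x=0$ they extend only to the right.
\item A column $x\ne s_t$ with $|x-e_t|\le b+2$ that meets the key tracks of $t$ is a lane without feeders.
\end{enumerate}
\end{lemma}

\begin{proof}
A lane has a feeder at a cell exactly when one of the two cells beside it is a block and the other is open. With this criterion, (i)--(iii) are read off from the gadgets and the rules for wires.

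For (iv), the only blocks in columns $-4,\dots,b+2$ are
\[
(-3,31),\quad(-2,\pm31),\quad(-1,-30),\quad(-1,h\pm31),\quad(0,h+30),\quad(b+1,31).
\]
This determines which columns join $L$ to $U$. The family $\up(S_R)$ consists of $S_R$, the supply track and the lower post. For the other lanes $V$, the feeders are as follows. Column $-3$ is fed from the left in row $-31$. Columns $-1$ and $b$ are fed in row $31$. Column $0$ is fed from the right in rows $-30$ and $h-31$, and column $1$ from the right in row $h+30$. None of these horizontal lanes has a block beside it.

For (v), the columns $x-1$, $x$ and $x+1$ contain no blocks.
\end{proof}

\subsection{Simulating the Automaton}

A keeper is \emph{placed} if it stands on its row. Suppose that the runner is on a specified lane of $N$. By following $N$ to $\Gamma$, and then following $\Gamma$, it would approach each placed keeper either from the left or from the right. The \emph{index} of a keeper in column $x$ is $x$ in the first case and $x+1$ in the second.

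When the runner is next to a keeper of index $i$ on its row, the two robots occupy columns $i-1$ and $i$. Either may then leave along the row as the runner, with the other as the keeper. \emph{Such an exchange changes no index.} In particular, the runner can travel all along $\Gamma$ without changing the indices. We write $\lambda$, $\mu$ and $\tau$ for the indices of the keepers of $L$, $U$ and $T$.

\begin{lemma}\label{lem:forward}
If $(v_0,0)$ is good, the four robots can be brought to the first four cells of $G$, in any order, without using the edge of the board.
\end{lemma}

\begin{proof}
Suppose that $\lambda=\mu-1=c\in[0,b]$. There are two kinds of lap.
\begin{itemize}[nosep]
\item \emph{Decrement.} Let the runner meet the $L$-keeper, so that there are robots at $(c-1,0)$, $(c,0)$ and $(c,h)$. The robot at $(c,0)$ moves up to $(c,h-1)$, left along $U'$, and up onto $U$. It is now the runner. Both $\lambda$ and $\mu$ have dropped by one, and $\tau$ has risen by one.
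\item \emph{Increment.} Let the runner meet the $U$-keeper, so that there are robots at $(c,h)$, $(c+1,h)$ and $(c,0)$. The robot at $(c,h)$ moves down to $(c,1)$, right along $L'$, and down onto $L$. Both $\lambda$ and $\mu$ have risen by one, and $\tau$ has dropped by one.
\end{itemize}

Represent $(u,c)$ by robots at $(c,0)$ and $(c,h)$ and on the two hubs of $u$. Let $t=(u,z,v)$ with $c+z\in[0,b]$. The rear robot goes to the lower key track and slides to $(s_t,2h-1)$. The front robot goes to $D_t$, slides down to $(s_t,2h)$, and becomes the $T$-keeper. The rear robot goes to $W$ and becomes the runner. Now $\tau=s_t$ and $\lambda=\mu-1=c$. After $|z|$ laps we have $\tau=e_t$ and $\lambda=\mu-1=c+z$. The runner meets the $T$-keeper, so that they occupy columns $e_t-1$ and $e_t$. The right one moves up to the front track. The left one moves up, right and up, and stops on the rear track. They continue to the hubs of $v$, and the configuration represents $(v,c+z)$.

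In this way we reach some pair $(f,c)$ with $c\le b-20$. Enter $t^*$ and increment twenty times. The $T$-keeper is now on $S_T$, and it goes to the key cell of its lock. Decrement until $\lambda=-1$ and $\mu=0$, and bring the runner to the right end of $L$. The other keepers are now on $S_L$ and $S_U$, and they go to their key cells. The runner follows $\Gamma$ to the left end of $U$ and takes the wire to the first lock. In each lock it is stopped by the robot on the key cell, and continues by the upper post and the out-track. Each of the four robots now has its own wire to $G$, so they can enter in any order.
\end{proof}

\subsection{Reading a Solution Backwards}

Fix a play that ends with some robot on the target. We begin with a fact about dead ends. Number the cells of a lane $1,2,\dots$ from one end. The \emph{offset} of a robot on the lane is the number of empty cells before it. A robot on cell $j$ has offset between $j-4$ and $j-1$.

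\begin{lemma}\label{lem:offset}
Consider a lane with at least $d$ cells, and a part of a play during which no robot enters or leaves the lane at a cell numbered below $d$. Any offset in $[1,d-5]$ that occurs during this part occurs at its beginning.
\end{lemma}

\begin{proof}
A move along the lane changes only the offset of the moving robot. Its new offset is $0$, or that of the robot it hits, or, at the far end, at least $d-4$. A move onto or off the lane affects only robots on cells numbered $d$ or more, whose offsets are at least $d-4$.
\end{proof}

\begin{lemma}\label{lem:goal}
The play contains a configuration with one robot at the left end of $U$ and one in each of $Y_L$, $Y_U$ and $Y_T$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:offset} to $G$, which is initially empty, with $d=11$. The robot on the target must have offset $0$, so all four robots end on $G$. Undo moves for as long as they are along lanes of $\Omega$, and let $C$ be the configuration reached. It is not the initial one, since all its robots are on $\Omega$. By Lemmas~\ref{lem:undo} and~\ref{lem:geometry}(iii), the move leading to $C$ was along $U$ and ended at its left end. From $C$ onwards, all moves are along lanes of $\Omega$.

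Fix one of the locks, with its set $Y_R$. We first show that from $C$ onwards some robot stands on one of its posts. Let $\Pi$ consist of:
\begin{itemize}[nosep]
\item the wire from $U$;
\item for each earlier lock, its in-track without the key cell, its upper post, its out-track, and the wire from its out-track;
\item the in-track of the fixed lock without the two cells on posts.
\end{itemize}
The set $\Pi$ is occupied in $C$ and empty at the end. Consider the first move that empties it. Since the lanes of $\Omega$ meet only at the intended junctions, this move ends on a post of the fixed lock or on the key cell of an earlier lock. In the second case it is stopped by another robot on that in-track, which is in $\Pi$. So the first case holds.

Now suppose that $Y_R$ is empty in $C$, and consider the first robot to stop on one of its posts. It arrives along the in-, out- or release track, since the supply track can be reached only from the lower post. Until then, robots have entered and left that track only outside the box. Number its cells from the right end. The robot stops on cell $10$ or $11$, so its offset lies in $[6,10]$. By Lemma~\ref{lem:offset} with $d=21$, some robot had the same offset in $C$. It was on one of the cells $7,\dots,14$, which belong to $Y_R$, a contradiction.
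\end{proof}

We now define two kinds of configuration. A \emph{state configuration} for a good pair $(v,c)$ has robots at $(c,0)$ and $(c,h)$, and two robots on $Z_v$.

A \emph{running configuration} for a transition $t$ has a runner on a specified lane of $N$ and three keepers. The keeper of $R$ is either placed or \emph{waiting}, which means that it is in $Y_R$ but not on $R$. We require two conditions, the first of which defines a number $c$.
\begin{enumerate}[label=(\Alph*)]
\item Either the keepers of $L$ and $U$ are placed and $\lambda=\mu-1=c\in[0,b]$; or else $t=t^*$, $c=-1$, and the indices of those keepers that are placed satisfy
\[
\lambda\in\{-2,-1\},\qquad \mu\in\{-1,0\},\qquad \tau\in\{e_t,e_t+1\}.
\]
\item If $t=(u,z,v)$ is ordinary, then the $T$-keeper is placed and $(v,\tau+c-e_t)$ is good. If $t=t^*$ and the $T$-keeper is placed, then $-1\le\tau+c-e_t\le b+1$.
\end{enumerate}
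The configuration of Lemma~\ref{lem:goal} is a running configuration for $t^*$ with $c=-1$.

\begin{lemma}\label{lem:state}
If a state configuration is the result of a move, then the configuration before that move is a state configuration or a running configuration.
\end{lemma}

\begin{proof}
The robots at $(c,0)$ and $(c,h)$ are not adjacent to $Z_v$ and cannot be undone. By Lemma~\ref{lem:geometry}(ii), the other two stay on $Z_v$, unless they are at $(e_t-1,2h)$ and $(e_t,2h)$ for a transition $t$ entering $v$ and one is undone along $T$. Call that one the runner. Then $\tau=e_t$ and $\lambda=\mu-1=c$, so (A) and (B) hold.
\end{proof}

\begin{lemma}\label{lem:running}
Every running configuration in the play is preceded, at some earlier time, by a running configuration or a state configuration.
\end{lemma}

\begin{proof}
By (A) and (B), a placed keeper of $L$ is in columns $-3,\dots,b$, one of $U$ is in columns $-2,\dots,b+1$, and one of $T$ is within $b+2$ of column $e_t$. By Lemma~\ref{lem:geometry}(i), none of these is at an end of a lane. No two keepers are adjacent.

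The initial configuration has two robots on hubs, so it is not running, and there is a move to undo. The same observation rules out the following situation, which we call a \emph{trap}: two robots are on a closed family that avoids the two initial hub cells, and the other two are keepers that cannot become adjacent to it by their own undos. By Lemma~\ref{lem:undo}, a trap would persist all the way back to the initial configuration.

\para{Case 1: the undo starts at an end of its lane}
If the runner is undone, it stays on $N$ and passes no keeper, so no index changes. Otherwise a waiting keeper is undone, and it stays in its set $Y_R$. It may land on its row, in the column $x$ of $S_R$. It is then placed, with index $x$ or $x+1$, and (A) and (B) still hold.

In the remaining cases, the runner and a keeper are adjacent, and one is undone away from the other. By Lemma~\ref{lem:geometry}(i) and (iii), there are four possibilities.

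\para{Case 2: both are on the keeper's row}
Call the robot that is undone the runner, and the other the keeper. No index changes.

\para{Case 3: the keeper is waiting}
Both robots are on its escape track, or both are on the siding that this track crosses. The corresponding family, $\up(S_R)$ or the siding with its connector, is closed, and the other two keepers cannot touch it. This is a trap.

\para{Case 4: the keeper is on $T$ and the runner is on a key track}
The key track belongs to $t$, since no other one meets the window of $t$. If the common column is not $s_t$, we have a trap by Lemma~\ref{lem:geometry}(v). So it is $s_t$. The key tracks lead to $W$, so the runner approaches the $T$-keeper from the left, and $\tau=s_t$. As $|s_t-e_t|\ge20$, the first alternative of (A) holds, and the other two keepers are at $(c,0)$ and $(c,h)$. After the undo, two robots are on $D_t\in Z_u$, where $u$ is the state that $t$ leaves. If $t=(u,z,v)$ is ordinary, then $(v,c+z)$ is good by (B), and hence so is $(u,c)$. If $t=t^*$, then $u=f$ and $(u,c)$ is good by definition. So we have a state configuration.

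\para{Case 5: the keeper is on $L$ or $U$ and the runner is on its siding}
Let $V$ be the vertical lane through the two robots, in column $x$. Continue undoing until the first undo that is caused by an adjacency between one of these two and a third robot. Such an undo must occur, since otherwise both would stay on $\up(V)$ back to the initial configuration. Meanwhile, waiting keepers behave as in Case~1; we compute indices as if the runner were still on the siding.

Neither of the two original cells is an end of a lane, and $\up(V)$ is a tree. So, while one of the two robots is away from its original cell, it stays on its own side of the other robot, which cannot be undone. In particular, if one of them reaches the opposite row ($U$ or $L$), it is the runner, and the keeper is on its original cell.

By Lemma~\ref{lem:geometry}(iv), the third robot is not the $T$-keeper. Nor is it a waiting keeper of the opposite row. Indeed, such a keeper exists only if $c=-1$. If it belongs to $U$, then $x\in\{-3,-2\}$ and $\up(V)$ lies below row $31$. If it belongs to $L$, then $V$ is $S_U$ or lies in column $0$, and $\up(V)$ does not touch $Y_L$. The third robot is therefore the placed keeper of the opposite row, and $0\le x\le b$.

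Suppose that the runner started on $U'$. It approached the keepers of $U$ and $L$ from the left, so they are in columns $x=\mu$ and $\lambda$. By (A) we have $\lambda<\mu$, so adjacency forces $\lambda=\mu-1$. This value is $c$ under either alternative of (A). The runner is at $(c+1,0)$, and either it or the $L$-keeper is undone along $L$. Call that robot the runner. The new indices are $\lambda=c+1$ and $\mu=c+2$, where $c+1=x\in[0,b]$. The runner now approaches the $T$-keeper from the left instead of the right, so $\tau$, if defined, drops by one. Thus (A) holds with $c+1$ in place of $c$, and the sum $\tau+c$ in (B) is unchanged.

Suppose that the runner started on $L'$. It approached the keepers of $L$ and $U$ from the right, so they are in columns $x=\lambda-1$ and $\mu-1$. As $x\ge0$, the first alternative of (A) holds, with $c\ge1$. The runner is at $(c-1,h)$, and either it or the $U$-keeper is undone along $U$. The new indices are $\lambda=c-1$ and $\mu=c$, and $\tau$, if defined, rises by one. Again (A) and (B) hold.
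\end{proof}

\begin{lemma}\label{lem:backward}
If some robot can reach the target, then $(v_0,0)$ is good.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:goal}, the play contains a running configuration. Take its earliest running or state configuration. By Lemmas~\ref{lem:state} and~\ref{lem:running}, this is the initial configuration, and it is a state configuration for a good pair $(v,c)$. The positions of the robots give $v=v_0$ and $c=0$.
\end{proof}

\begin{theorem}\label{thm:main}
Relocation in Ricochet Robots with four robots is PSPACE-complete on binary-encoded boards with $1\times1$ blocks.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:forward} and~\ref{lem:backward} give hardness, whichever robot is designated. A configuration consists of eight integers of polynomial length, and a move can be computed in polynomial time. Guessing the moves one at a time puts the problem in NPSPACE, which equals PSPACE by Savitch's theorem.
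\end{proof}

\begin{corollary}\label{cor:main}
For every fixed $k\ge4$, relocation and reconfiguration with $k$ robots are PSPACE-complete on binary-encoded boards, both in Ricochet Robots and in Lunar Lockout with fixed blocks.
\end{corollary}

\begin{proof}
For reconfiguration, ask for the four robots on the first four cells of $G$. Additional robots are each enclosed by four blocks, in unused rows and columns outside the windows. Every Lunar Lockout play is a Ricochet Robots play, and the play of Lemma~\ref{lem:forward} is legal in Lunar Lockout. Membership in PSPACE is proved as before.
\end{proof}

\section{Complexity of Ricochet Robots with Two Robots}

Two robots can already creep across the board and reach exponentially many configurations. However, they can store only one unbounded number.

\begin{theorem}\label{thm:two}
Relocation and reconfiguration with two robots are solvable in polynomial time on binary-encoded boards, both in Ricochet Robots and in Lunar Lockout with fixed blocks.
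\end{theorem}

\begin{proof}
Call an $x$-coordinate \emph{critical} if it is within $1$ of that of a block, a corner of the board, or an initial or target cell, and likewise for $y$-coordinates. There are $O(n)$ critical values. Every reachable configuration $(x_1,y_1),(x_2,y_2)$ has two properties.
\begin{enumerate}[label=(\arabic*),nosep]
\item One of $x_1,x_2$ is critical, or $|x_1-x_2|=1$. The same holds for $y_1,y_2$.
\item Both $x_1,x_2$ are critical, or both $y_1,y_2$ are critical.
\end{enumerate}
Property (1) follows by looking at the last move along each axis. For (2), only a collision between the robots creates a non-critical coordinate. In a horizontal collision $y_1=y_2$, so both are critical by (1). Vertical collisions are symmetric. We consider only configurations with these properties.

Call a configuration \emph{shallow} if each coordinate is within $3$ of a critical value, and \emph{deep} otherwise. There are $O(n^4)$ shallow configurations. Consider a deep configuration with a non-critical $x$-coordinate; the other axis is symmetric. Its \emph{level} is its smallest non-critical $x$-coordinate, which lies in one of $O(n)$ \emph{gaps} between critical values. Its \emph{type} records $y_1$ and $y_2$, which robot is at the level, and the other $x$-coordinate, which is either a critical value or the level plus one. There are $O(n^3)$ types.

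A move between deep configurations stays in one gap and changes the level by at most one. A move from a shallow configuration to a deep one arrives within $O(1)$ of an end of a gap. The columns of a gap contain no blocks. Hence, apart from $O(1)$ levels at each end of a gap, the effect of a move depends only on the gap and the type. This effect is either a particular shallow configuration, or a new type and a change of level.

Consider an interval of levels in this middle part of a gap. Its \emph{summary} records, for each configuration on its first or last level, what can be reached while staying in the interval: which configurations on those two levels, and, by one final move, which shallow configurations. A summary has polynomial size and depends only on the gap and the length of the interval. The summaries of two intervals that share an end level determine the summary of their union by a transitive closure. Repeated doubling therefore computes the summary of each whole middle part in polynomial time.

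Replacing the middle parts by their summaries gives a graph of polynomial size that decides reachability between shallow configurations. The initial configuration and the goal of reconfiguration are shallow. For relocation, suppose that the designated robot is on its target in a deep configuration. One move of the other robot, along the axis of its non-critical coordinate, makes the configuration shallow. In Lunar Lockout this move may be forbidden, but we can allow it once the target is reached, which does not affect the answer.
\end{proof}

\section{Conclusion}

On binary-encoded boards, Ricochet Robots is PSPACE-complete with the four robots of the board game and is in P with two. The case of three robots remains open. Our counter uses three robots, and the fourth is needed to measure how much is added to it. Can three robots be forced to change two independent numbers in step, or does the two-robot algorithm extend to them?

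\end{document}
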